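# The Orthant Based Proximal Stochastic Gradient Method: Convergence under Any Switching Rule and Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthant based proximal stochastic gradient method (OBProx-SG) minimizes an $\ell_1$-regularized loss by alternating proximal steps with steps confined to the current orthant face. Its known convergence theorem assumes an unbiased stochastic gradient mapping, which soft-thresholding generally prevents, and gives no non-convex rate. We remove this assumption and allow one sample per iteration. For every switching rule, adaptive or not, the gradient mapping vanishes almost surely along the proximal steps. For periodic switching we prove dimension-free rates. With smooth samples, every fixed schedule needs $O(\varepsilon^{-4})$ iterations. Under bounded variance alone, the worst-case complexity with a constant step size, over all dimensions and regularization weights, is $\Theta(\varepsilon^{-8})$, and we determine its dependence on both phase lengths. Equal phases recover the optimal order $\varepsilon^{-4}$ exactly when their length is $\Omega(\sigma^2/\varepsilon^2)$.

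**Keywords:** Stochastic Learning · Sparsity · Switching Rules · Lower Bounds.

## 1 Introduction

Sparse models are commonly trained by solving
$$\min_{x\in\mathbb R^n}\ \{F(x):=f(x)+\lambda\|x\|_1\},\tag{1}$$
where $\lambda>0$ and the smooth, possibly non-convex loss $f$ is accessed through stochastic gradients.

The proximal stochastic gradient method (Prox-SG) is well understood for (1). Davis and Drusvyatskiy [7] proved an $O(\varepsilon^{-4})$ complexity without large batches, an order that is optimal under bounded variance [1]. Li and Milzarek [9] proved almost sure convergence of the stationarity residual. However, noise keeps pushing the iterates away from the active set [8]. The normal map method of Qiu, Jiang and Milzarek [10] repairs this by changing the update.

Chen et al. [4] proposed a different remedy. Their method, OBProx-SG, alternates $N_{\mathcal P}$ Prox-SG Steps with $N_{\mathcal O}$ Orthant Steps, which freeze zero entries and forbid sign changes. Their main theorem gives a liminf statement for non-convex $f$, and linear convergence to a neighborhood of the solution for strongly convex $f$. It assumes that the sampled *gradient mapping* is unbiased. This fails even in one dimension: at $x=0$, with $f'(0)=\lambda/2$ and noise $\pm\lambda$, the gradient mapping is $0$ while its estimator has mean $\lambda/4$.

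The later analyses known to us concern group-sparse extensions. They use growing batches, local convexity and a good starting point [5], or variance reduction [6]. The argument of [7] does not transfer, because an Orthant Step is not a proximal step for $F$.

**Our Contributions.** We analyze OBProx-SG without any of these devices.

- We prove almost sure convergence along the Prox-SG Steps for every switching rule, however rare those steps are. For periodic switching, the liminf becomes a limit, almost surely and in mean square (Theorem 1).
- We give what are, to our knowledge, the first non-convex rates for the method, and we weaken strong convexity to a Polyak–Łojasiewicz inequality (Theorem 2). With suitable phase lengths, the Orthant Steps also produce small *subgradients* at the optimal rate (Theorem 3).
- We prove a matching lower bound under bounded variance, which identifies the phase length needed for optimal complexity (Theorem 4).

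Our main tool is a new variant of the Moreau envelope used in [7], in which the proximal point may only shrink the iterate. Time windows are a classical device of stochastic approximation, also used in [10]. The lower bound combines the chain architecture of [1,3] with a trap specific to Orthant Steps.

## 2 The OBProx-SG Method

We recall the method of [4]. At iteration $k$ it draws a stochastic gradient $g_k$ and takes one of two steps with step size $\alpha_k>0$. Write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Scalar operations act entrywise, and $\operatorname{sign}0=0$.

**Prox-SG Step.** With $\hat x=x_k-\alpha_kg_k$, set
$$x_{k+1}=\operatorname{Prox}_{\alpha_k\lambda\|\cdot\|_1}(\hat x)=\operatorname{sign}(\hat x)\,(|\hat x|-\alpha_k\lambda)_+ .$$

**Orthant Step.** With $s_k=\operatorname{sign}(x_k)$, set
$$x_{k+1}=s_k\big(|x_k|-\alpha_k(s_kg_k+\lambda)\big)_+ .$$

**Switching Mechanism.** Let $\mathcal P$ be the set of iterations that take a Prox-SG Step. A *switching rule* decides whether $k\in\mathcal P$ before $g_k$ is drawn. The *periodic rule* of [4] repeats $N_{\mathcal P}\ge1$ Prox-SG Steps followed by $N_{\mathcal O}\ge0$ Orthant Steps.

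## 3 Convergence Analysis

Throughout, $x_0$ and the step sizes are deterministic, and the following holds.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$, and $F(x_0)-F^*\le\Delta<\infty$, where $F^*=\inf F$. Given the history $\mathcal F_k$,
$$\mathbb E[g_k\mid\mathcal F_k]=\nabla f(x_k),\qquad \mathbb E[\|g_k-\nabla f(x_k)\|^2\mid\mathcal F_k]\le\sigma^2 .$$

Unlike [4], we impose smoothness globally, since noisy iterates can leave a level set. The next assumption is a mean-square form of the sample smoothness in [4]. It is used only where stated.

**Assumption 2.** $g_k=g(x_k,\mathcal B_k)$, where the $\mathcal B_k$ are i.i.d. and $\mathcal B_k$ is independent of $\mathcal F_k$. Moreover, $\mathbb Eg(x,\mathcal B)=\nabla f(x)$ and $\mathbb E\|g(x,\mathcal B)-g(y,\mathcal B)\|^2\le L^2\|x-y\|^2$.

Define the gradient mapping $\mathcal G_t(x)=\big(x-\operatorname{Prox}_{t\lambda\|\cdot\|_1}(x-t\nabla f(x))\big)/t$, and put $\mathcal G=\mathcal G_{1/L}$. It is standard (see [2, Ch. 10] and [10, Sec. 1.2]) that $\mathcal G$ is $3L$-Lipschitz and that
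$$\|\mathcal G(x)\|^2\le2L(F(x)-F^*),\qquad \|\mathcal G_t(x)\|\le\operatorname{dist}(0,\partial F(x))\quad(t>0).\tag{2}$$
We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $c_0$ denotes a small positive absolute constant. Proofs are in the appendices.

**Theorem 1.** *Suppose $\{\alpha_k\}$ is nonincreasing, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

*(i) For every switching rule, almost surely on the event that $\mathcal P$ is infinite, $\mathcal G(x_k)\to0$ along $k\in\mathcal P$.*

*(ii) For the periodic rule, $\mathcal G(x_k)\to0$ almost surely. If also $\inf_k\alpha_{k+1}/\alpha_k>0$, then $\mathbb E\|\mathcal G(x_k)\|^2\to0$.*

Part (i) holds even when $\sum_{k\in\mathcal P}\alpha_k<\infty$. Together with Section 4.1, it shows that a deterministic schedule guarantees $\liminf\|\mathcal G(x_k)\|=0$ almost surely if and only if $\mathcal P$ is infinite.

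To state rates for the periodic rule, put
$$N=N_{\mathcal P}+N_{\mathcal O},\qquad\rho=N_{\mathcal P}/N,\qquad\beta=\sigma^2N_{\mathcal O}/N^2 .$$
Let $\kappa_{\mathcal P}\ge\rho T$ be the number of Prox-SG Steps among the first $T$ iterations.

**Theorem 2.** *Use the periodic rule with $\alpha_k\equiv\alpha\le1/(640L)$, and let $T\ge1/(\alpha L)$.*

*(i) With $D=(\Delta+L\alpha^2\sigma^2T)/(\alpha\kappa_{\mathcal P})$,*
$$\frac1{\kappa_{\mathcal P}}\sum_{k\in\mathcal P,\,k<T}\mathbb E\|\mathcal G(x_k)\|^2\lesssim D+\min\Big\{\sqrt{\beta D},\ \frac{\beta D}{\lambda^2}\Big\}.$$
*Under Assumption 2, the left side is also $\lesssim D/\rho$.*

*(ii) Suppose $\operatorname{dist}(0,\partial F(x))^2\ge2\mu(F(x)-F^*)$ for all $x$, with $0<\mu\le L$, as holds when $f$ is $\mu$-strongly convex. Then*
$$\mathbb EF(x_T)-F^*\lesssim e^{-c_0\mu\alpha\kappa_{\mathcal P}/K}\Delta+\alpha\sigma^2\Big(\frac{KL}{\rho\mu}+\alpha LN_{\mathcal O}+\log\frac1{\alpha L}\Big)$$
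*with $K=1+\beta/\lambda^2$. Under Assumption 2 this also holds with $K=1/\rho$.*

To turn (i) into a complexity bound, let $\varepsilon^2\le L\Delta$. Put $K_\varepsilon=1+\beta/\max\{\varepsilon,\lambda\}^2$, or $K_\varepsilon=1/\rho$ under Assumption 2. The average in (i) is at most $\varepsilon^2$ once $D\le2c_0\varepsilon^2/K_\varepsilon$. With $\alpha=\min\{1/(640L),\,c_0\rho\varepsilon^2/(K_\varepsilon L\sigma^2)\}$, this takes
$$T\lesssim\frac{L\Delta K_\varepsilon}{\rho\,\varepsilon^2}+\frac{L\Delta\sigma^2K_\varepsilon^2}{\rho^2\varepsilon^4}\tag{3}$$
iterations. For $N_{\mathcal O}=0$ we recover the Prox-SG rate of [7]. When $N_{\mathcal P}\ge N_{\mathcal O}$, OBProx-SG has that same rate if the samples are smooth, or if $N_{\mathcal P}\ge\sigma^2/\max\{\varepsilon,\lambda\}^2$.

The theorem in [4] measures stationarity by $\mathcal G_{\alpha_k}(x_k)$. Without its unbiasedness hypothesis, this measure need not vanish under a periodic rule (Section 4.1). Switching by accumulated step size restores that conclusion in a stronger form.

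**Theorem 3.** *Let $\{\alpha_k\}$ be nonincreasing with $\alpha_0\le1/(640L)$. Alternate deterministic Prox-SG and Orthant phases, starting with the former, each with total step size in $[1/(160L),1/(40L)]$. Let $x_{t_j}$ be the output of the $j$-th Orthant phase. Then*
$$\sum_{j=1}^J\mathbb E\operatorname{dist}(0,\partial F(x_{t_j}))^2\lesssim L\Delta+L^2\sigma^2\sum_{k<t_J}\alpha_k^2 .$$

For $\alpha_k=\Theta(1/k)$ the series converges, so (2) gives $\liminf\mathbb E\|\mathcal G_{\alpha_k}(x_k)\|^2=0$. For $N_{\mathcal P}=N_{\mathcal O}\ge4$ and $\alpha=1/(160LN_{\mathcal P})$, the average term is $\lesssim L\Delta/J+\sigma^2/N_{\mathcal P}$. Hence $O(L\Delta(\varepsilon^2+\sigma^2)/\varepsilon^4)$ iterations yield a subgradient of mean-square size at most $\varepsilon^2$.

## 4 Worst-Case Examples

### 4.1 Convex setting: scalar quadratics

Both examples use independent fair signs and satisfy Assumptions 1 and 2.

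First let $f(x)=x^2/2-2\lambda x$, $g_k=f'(x_k)\pm2\lambda$ and $x_0=0$. If $\mathcal P$ is a fixed finite set, then with probability at least $2^{-|\mathcal P|}$ every iterate is $0$, although $|\mathcal G(0)|=\lambda$.

Next, in the spirit of an example in [8], let $f(x)=x^2/2$ and $g_k=x_k\pm3\lambda$. Use the periodic rule and nonincreasing $\alpha_k\le1$, and fix $k\ge1$. With probability at least $2^{-N_{\mathcal O}-1}$, the noise pushes away from zero in every step from the last Prox-SG Step before $k$ up to step $k-1$. Then $|x_k|\ge2\alpha_{k-1}\lambda$, which forces $|\mathcal G_{\alpha_k}(x_k)|\ge\lambda$. Thus
$$\mathbb E|\mathcal G_{\alpha_k}(x_k)|^2\ge2^{-N_{\mathcal O}-1}\lambda^2\qquad(k\ge1).$$
The case $N_{\mathcal O}=0$ shows that Prox-SG alone has no guarantee like Theorem 3.

### 4.2 Non-convex setting: a matching lower bound

**Theorem 4.** *Let $N_{\mathcal O}\ge1$ and $\varepsilon^2\le c_0\min\{\beta,L\Delta\}$. For every constant step size $\alpha>0$ there are $n,\lambda,f,x_0$ and stochastic gradients satisfying Assumption 1 such that, under the periodic rule,*
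$$\mathbb E\|\mathcal G(x_k)\|^2\ge2\varepsilon^2\qquad\text{for all }k\le c_0\frac{L\Delta\sigma^2\beta^2}{\rho^2\varepsilon^8}.$$

This matches (3). In this range of $\varepsilon$, the complexity of OBProx-SG with its best constant step size, in the worst case over Assumption 1 and over $n$ and $\lambda$, is
$$\Theta\!\left(\frac{L\Delta\,\sigma^6\,N_{\mathcal O}^2}{N_{\mathcal P}^2(N_{\mathcal P}+N_{\mathcal O})^2\,\varepsilon^8}\right).$$
For $N_{\mathcal P}=N_{\mathcal O}$ and small $\varepsilon$, the optimal order $L\Delta\sigma^2/\varepsilon^4$ is therefore attained exactly when $N_{\mathcal P}=\Omega(\sigma^2/\varepsilon^2)$.

The slowdown arises because an Orthant Step discards the part of a move that crosses zero. Skewed noise can then hold an entry on the wrong side of zero for a long time.

## 5 Conclusions

We proved that OBProx-SG needs neither unbiased gradient mappings nor large batches, and that infinitely many Prox-SG Steps suffice under any switching rule. We also determined its high-accuracy worst-case complexity under bounded variance. Our constants are not optimized, and the lower bound covers constant step sizes only. The best dependence on $\rho$ for smooth samples remains open.

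## Appendix A. Estimates on One Window

Let $\eta=1/(40L)$ and define
$$V(x)=\min\Big\{F(y)+\frac{\|x-y\|^2}{2\eta}\ :\ [y]_i\text{ lies between }0\text{ and }[x]_i\text{ for all }i\Big\}.$$
The minimizer is unique by strong convexity, and $F^*\le V\le F$.

A *window* is a deterministic interval of iterations whose step sizes are nonincreasing, are at most $\eta/16$, and have sum $\tau\in[\eta/4,\eta]$. In this appendix we fix a window, number its steps $0,\dots,m-1$, and condition on the history at its start. All iterates have finite second moments, by induction.

Let $y$ attain $V(x_0)$, and define the vectors
$$c=\nabla f(y),\qquad v=|x_0-y|/\eta,\qquad w=(|c|-\lambda)_+,$$
$$\xi_k=\nabla f(x_k)-g_k,\qquad e_k=c-\nabla f(x_k),\qquad\zeta_k=\xi_k+e_k .$$
Both steps commute with coordinate reflections, so we may assume $c\le0$. We omit the coordinate index in scalar formulas.

For a sign $\varsigma=\pm1$, let $\omega_\varsigma=-\varsigma c-\lambda$ be the drift away from zero on that side. Thus $w=(\omega_1)_+$, and $s:=-\omega_{-1}\ge\max\{w,\lambda\}$. The optimality condition for $y$ reads
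$$(\varsigma y)_+=\big((\varsigma x_0)_+-\eta(\omega_\varsigma)_-\big)_+ .\tag{4}$$
It has three consequences:

- if $w>0$, then $y_+=(x_0)_+$;
- if $\varsigma y>0$, then $|\omega_\varsigma|\le\max\{v,w\}$;
- if $y<0$, then $v=s\ge w$.

**Lemma 1.** *We have*
$$\operatorname{dist}(0,\partial F(y))^2\le\|v\|^2+\|w\|^2\lesssim\frac{V(x_0)-F^*}\eta,\qquad\|w\|\le\|v\|+\|\mathcal G(y)\|.$$
*Moreover, for every $x$,*
$$V(x)\le F(y)+\frac{\|x-y\|^2}{2\eta}-\langle w,x_+-y_+\rangle.\tag{5}$$

*Proof.* The first inequality follows from (4). If $w>0$ and $y\ge0$, the corresponding entry of $\mathcal G(y)$ is $-w$, which gives the third. The second then follows from (2) and $V(x_0)=F(y)+\eta\|v\|^2/2$.

For (5), take $y'=x$ in coordinates where $w>0$ and $x>0$. Elsewhere let $y'$ be the projection of $y$ onto the interval between $0$ and $x$. The function $h(t)=ct+\lambda|t|$ equals $-wt_++st_-$ if $w>0$, and is minimized at $0$ otherwise. In both cases $h(y')-h(y)\le-w(x_+-y_+)$. Since $y'$ lies between $y$ and $x$,
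$$L(y'-y)^2+(x-y')^2/\eta\le(x-y)^2/\eta .$$
Insert $y'$ in the definition of $V(x)$ and use $L$-smoothness at $y$. ∎

Put $\delta=(x_m)_+-(x_0)_+$. Define $A=\delta-\sum_{k:x_k>0}\alpha_k\zeta_k$ in coordinates with $w>0$, and $A=0$ elsewhere. Also set
$$b=\max\Big\{2\max_k\Big|\sum_{l<k}\alpha_l\xi_l\Big|,\ \max_k\Big|\sum_{l<k,\,x_l>0}\alpha_l\xi_l\Big|\Big\}+\sum_k\alpha_k|e_k|,$$
$$\nu=\frac{\sigma^2}\eta\sum_k\alpha_k^2,\qquad\mathcal E=\mathbb E\sum_k\alpha_k\|e_k\|^2,\qquad\mathcal D=\eta\|v\|^2+\mathbb E\langle w,A\rangle+\nu .$$

**Lemma 2 (descent).** *For any switching rule, $A\ge0$ and*
$$\mathbb EV(x_m)\le V(x_0)-\mathcal D/8+423\nu,\qquad\mathbb E\max_{k\le m}\|x_k-y\|^2+\mathbb E\|b\|^2+\eta\mathcal E\lesssim\eta\mathcal D .$$

*Proof.* Fix a sign and let $q_k=(\varsigma x_k)_+$. Both steps satisfy
$$q_{k+1}\le\big(q_k+\alpha_k(\omega_\varsigma+\varsigma\zeta_k)\big)_+,\quad\text{with equality if }q_k>0.\tag{6}$$
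If $w>0$, each step therefore contributes a nonnegative amount to $A$, and at least $\alpha_kw$ when $x_k>0$. Hence
$$A\ge w\sum_{k:x_k>0}\alpha_k,\qquad(x_k)_+-(x_0)_+\le A+b.\tag{7}$$

Let $\tau_k=\sum_{l<k}\alpha_l$. Summing (6) up to the first zero of $q$, and from its last zero, gives respectively the two bounds
$$q_0-\tau_k(\omega_\varsigma)_--b\le q_k\le\max\{q_0+\tau_k\omega_\varsigma,\ \tau_k(\omega_\varsigma)_+\}+b .$$
By (4), it follows that $q_k-(\varsigma y)_+\ge-b$. If $\omega_\varsigma\le0$, convexity of $t\mapsto(q_0+t\omega_\varsigma)_+$ gives $q_k-(\varsigma y)_+\le(\eta-\tau_k)v+b$. If $\omega_\varsigma>0$, then (7) gives $q_k-(\varsigma y)_+\le\min\{A,\eta w\}+b$.

At most one sign has $q_k>0$, so $|x_k-y|\le\max\{(\eta-\tau_k)v,\min\{A,\eta w\}\}+2b$. Therefore
$$\|x_k-y\|^2\le\tfrac54\big((\eta-\tau_k)^2\|v\|^2+\eta\langle w,A\rangle\big)+20\|b\|^2.\tag{8}$$

Doob's $L^2$ inequality gives $\mathbb E\|b\|^2\le40\eta\nu+2\eta\mathcal E$. Let $P=\mathcal D-\nu$. Since $\|e_k\|\le L\|x_k-y\|$, (8) yields $1600\,\mathcal E\le\frac54P+800\nu+40\mathcal E$. Thus $\mathcal E\le P/1200+\nu$, and the second claim follows.

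By (7) and $w|e_k|\le w^2/8+2e_k^2$, we have $\mathbb E\langle w,\delta\rangle\ge\frac78\mathbb E\langle w,A\rangle-2\mathcal E$. Combining this with (5), (8) and $\eta-\tau\le3\eta/4$,
$$\mathbb EV(x_m)-V(x_0)\le-\tfrac{19}{128}\eta\|v\|^2-\tfrac14\mathbb E\langle w,A\rangle+22\mathcal E+400\nu\le-P/8+422\nu.\qquad∎$$

It remains to bound $w$. In the next two proofs we need only consider coordinates with $w>0$ and $y\ge0$, because $w\le v$ otherwise. For such a coordinate $i$, let $\mathcal E_i$ be its contribution to $\mathcal E$, and put $\mathcal D_i=\eta v^2+w\mathbb EA+\mathcal E_i$. Then $\sum_i\mathcal D_i\lesssim\mathcal D$, and
$$x_m-x_0\le\delta+\eta v,\qquad\mathbb E\delta\le\mathbb EA+\sqrt{\tau\mathcal E_i}.\tag{9}$$
Call an Orthant Step *frozen* if $x_k=0$, and a *hit* if $x_k<0=x_{k+1}$. Every other step, of either type, satisfies
$$x_{k+1}-x_k\ge\alpha_k(w+\zeta_k),\quad\text{and}\quad x_{k+1}-x_k=\alpha_k(s+\zeta_k)\ \text{ if }x_{k+1}<0.\tag{10}$$

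**Lemma 3.** *Suppose the schedule is deterministic and each run of Orthant Steps is followed, within the window, by a run of Prox-SG Steps. If the latter has total step size $\pi$, suppose the former has total step size at most $R\pi$ and individual step sizes at most $r\pi$. Let $\tau_{\mathcal O}$ be the total step size of the Orthant Steps. Then*
$$\tau\|w\|^2\lesssim(1+R)\mathcal D+\min\Big\{\sqrt{r\tau_{\mathcal O}\sigma^2\mathcal D},\ \frac{r\tau_{\mathcal O}\sigma^2\mathcal D}{\tau\lambda^2}\Big\}.$$

*Proof.* Call step $k$ *useful* if $x_k>0$, or if it is a Prox-SG Step and $x_j\ge0$ for some $j\le k$ in the same run. This is decided before $g_k$ is drawn. Let $U$ be the total step size of the useful steps.

Sum (10) over each useful Orthant Step and over the useful part of each Prox-SG run. Each of these starts at a nonnegative value, and the remaining steps cannot decrease $x_+$. Hence $\delta\ge wU+\sum_{\rm useful}\alpha_k\zeta_k$. By the definition of $A$, this gives $w\mathbb EU\le\mathbb EA+\mathbb E\sum_{\rm useful}\alpha_k|e_k|$. Multiplying by $w$ and using $w|e_k|\le(w^2+e_k^2)/2$,
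$$w^2\,\mathbb EU\le2\mathcal D_i.\tag{11}$$

An Orthant run contains at most one hit. If it contains a hit or a frozen step, the entire next run is useful. So the hits have total step size at most $rU$, and the frozen steps at most $RU$. Every step with $x_k\ge0$ is useful or frozen. Since the step sizes are nonincreasing and $\alpha_0\le\tau/4$,
$$\sum_{k:x_{k+1}<0}\alpha_k\ge\tfrac34\tau-(1+R)U .$$

If $(1+R)\mathbb EU\ge\tau/4$, then (11) gives $\tau w^2\lesssim(1+R)\mathcal D_i$. Otherwise we use the following consequence of (10):
$$x_m-x_0\ge s\sum_{k:x_{k+1}<0}\alpha_k+\sum_{\text{not frozen}}\alpha_k\xi_k-\sum_{\rm hits}\alpha_k\xi_k-\sum_k\alpha_k|e_k| .$$
The second sum has mean zero. With $Q_i=\mathbb E\sum_{k\notin\mathcal P}\alpha_k\xi_k^2$, Cauchy–Schwarz and (9) give
$$s\tau/2\le\mathbb EA+\eta v+2\sqrt{\tau\mathcal E_i}+\sqrt{rQ_i\,\mathbb EU}.$$
One of the four terms is at least $s\tau/8$. If it is among the first three, then $\tau w^2\lesssim\mathcal D_i$. If it is the last, (11) gives $s^2\tau^2w^2\lesssim rQ_i\mathcal D_i$. As $s\ge\max\{w,\lambda\}$, in that case
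$$\tau w^2\lesssim\min\big\{\sqrt{rQ_i\mathcal D_i},\ rQ_i\mathcal D_i/(\tau\lambda^2)\big\}.$$
Sum over $i$, using $\sum_iQ_i\le\tau_{\mathcal O}\sigma^2$ and Cauchy–Schwarz. ∎

A *block* consists of $N_{\mathcal O}$ Orthant Steps followed by $N_{\mathcal P}$ Prox-SG Steps.

**Lemma 4.** *Under Assumption 2, if the step size is constant and the window consists of whole blocks, then $\rho^2\tau\|w\|^2\lesssim\mathcal D$.*

*Proof.* Write $\alpha(w+\zeta_k)=X_k+\alpha e_k'$, where $e_k'=g(y,\mathcal B_k)-g_k$. The $X_k$ are i.i.d. with mean $\alpha w$. By Assumption 2 and Lemma 2, the numbers $\mathcal E_i'=\mathbb E\sum_k\alpha(e_k')^2$ satisfy $\sum_i\mathcal E_i'\lesssim\mathcal D$.

Condition on the start of a block, which moves the coordinate from $x$ to $x'$. Let $H$ be the sum of $\alpha|e_k'|$ over the block. We claim that
$$\alpha N_{\mathcal P}w\le\rho\,\mathbb E(x'-x)+2\,\mathbb E(x'_+-x_+)+3\,\mathbb EH.\tag{12}$$
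If $x>0$ there is no hit. Then (10) gives $\mathbb E(x'_+-x_+)\ge\mathbb E(x'-x)\ge\alpha N_{\mathcal P}w-\mathbb EH$, which implies (12).

Now let $x\le0$. Let $S$ and $S'$ be the sums of $X_k$ over the Orthant run and the Prox-SG run, and put $Z=x+S+S'$. The Orthant run either ends at zero or obeys (10) throughout, so
$$x'\ge\min\{S',Z\}-H=Z-(x+S)_+-H.$$
Jensen's inequality gives $\mathbb E(x+S)_+\le\mathbb EZ_+$. Hence
$$\alpha Nw\le\mathbb E(x'-x)+\mathbb EZ_++\mathbb EH.\tag{13}$$

Split the block into $\lceil1/\rho\rceil\le2/\rho$ groups of at most $N_{\mathcal P}$ steps, with sums $S_j$. Since $Z\le\sum_jS_j$, we have $Z_+\le\sum_j\min\{S_j,Z\}_+$. Each term satisfies
$$\mathbb E\min\{S_j,Z\}_+\le\mathbb E\min\{S',Z\}_+ .$$
To see this, use exchangeability to place group $j$ inside the Prox-SG run, and condition on $S$. If $x+S\le0$, then $\min\{S',Z\}=Z$. Otherwise $\min\{S',Z\}=S'$, and $\mathbb E(S_j)_+\le\mathbb ES'_+$ by Jensen's inequality. Consequently $\rho\,\mathbb EZ_+\le2\mathbb Ex'_++2\mathbb EH$, and (13) gives (12).

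Summing (12) over the blocks and using (9),
$$\rho\tau w\lesssim\eta v+\mathbb EA+\sqrt{\tau\mathcal E_i}+\sqrt{\tau\mathcal E_i'} .$$
Whichever term is largest, $\rho^2\tau w^2\lesssim\mathcal D_i+\mathcal E_i'$. Sum over $i$. ∎

## Appendix B. Proofs of Theorems 1–3

In each window, Lemmas 1 and 2 give, conditionally on its start,
$$\|\mathcal G(x_k)\|\le\|v\|+\|w\|+3L\|x_k-y\|,\qquad\mathbb E\max_k\|\mathcal G(x_k)\|^2\lesssim\|w\|^2+\mathcal D/\eta.\tag{14}$$
If $[0,T)$ is partitioned into windows, then telescoping Lemma 2 gives, for every window endpoint $t$,
$$\mathbb EV(x_t)-F^*+\sum_{\rm windows}\mathbb E\mathcal D\lesssim\Delta+L\sigma^2\sum_{k<T}\alpha_k^2.\tag{15}$$

### Proof of Theorem 1

(i) Partition all but finitely many iterations into windows. As in (15), $\sum\mathbb E\mathcal D<\infty$. By Lemma 2, almost surely $v$, $b$ and $\max_k\|x_k-y\|$ tend to zero along the windows. Thus, over any fixed number of consecutive windows, the oscillations of $x_k$, of $\nabla f(x_k)$ and of $\sum_{l<k}\alpha_l\xi_l$ tend to zero.

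Fix a coordinate $i$, a sign $\varsigma$ and a rational $\epsilon>0$. Put
$$z_k=\varsigma[x_k]_i,\qquad d_k=-\varsigma[\nabla f(x_k)]_i-\lambda,\qquad u_k=\varsigma[\xi_k]_i.$$
By (14), it suffices to show that almost surely only finitely many $k\in\mathcal P$ have $d_k\ge3\epsilon$. Call $j\in\mathcal P$ a *trial* if $z_j\ge0$ and $d_j\ge2\epsilon$. A trial *succeeds* if $\sum_{l=j}^k(\epsilon+u_l)>0$ for all $k\ge j$.

*Each late $k\in\mathcal P$ with $d_k\ge3\epsilon$ has a nearby trial.* We have $d_l\ge2\epsilon$ from the start of the preceding window up to $k$. If $z_l$ were negative throughout this range, its increments would be $\alpha_l(d_l+2\lambda+u_l)$. It would then move by at least $\epsilon\eta/2-o(1)$ in one window, which is impossible. Let $j\le k$ be the last index in the range with $z_j\ge0$. Either $j=k$ or step $j$ makes $z$ negative. In both cases $j\in\mathcal P$, so $j$ is a trial.

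*Only finitely many trials succeed.* After a late trial $j$, we have $d_l\ge\epsilon$ until the end of the next window. If $j$ succeeds, summation by parts gives $\sum_{l=j}^k\alpha_l(\epsilon+u_l)>0$ for all $k\ge j$. By induction, $z_{k+1}=z_j+\sum_{l=j}^k\alpha_l(d_l+u_l)>0$ throughout this range. So $z$ moves by at least $\epsilon\eta/4-o(1)$ in the next window, which is again impossible.

*Each trial succeeds with conditional probability at least some fixed $p>0$.* Fix a positive integer $M\ge4\sigma^2/\epsilon^2$. By Cantelli's inequality, the first $M$ values of $u_l$ all exceed $-\epsilon/2$ with conditional probability at least $(1+4\sigma^2/\epsilon^2)^{-M}$. Given this, the Hájek–Rényi–Chow maximal inequality for martingales bounds the probability of later failure by
$$\sum_{t\ge1}\frac{\sigma^2}{\epsilon^2(M/2+t)^2}\le\frac12 .$$

Let $E_a$ be the event that some trial $j\ge a$ succeeds. At each trial $j\ge a$ we have $\mathbb P(E_a\mid\mathcal F_j)\ge p$. By Lévy's zero–one law, infinitely many trials would almost surely force every $E_a$, and hence infinitely many successes. So there are finitely many trials, which proves (i).

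(ii) Every iteration is within $N$ steps of $\mathcal P$, so almost sure convergence follows from (i) and the vanishing oscillations. For the second claim, build the late windows from whole blocks. The ratio condition allows fixed $R$ and $r$ in Lemma 3, so $\|w\|^2\le C'\mathcal D$ with $C'$ independent of the window. By (14), $\mathbb E\max_k\|\mathcal G(x_k)\|^2$ is summable over the windows. ∎

### Proof of Theorem 2

Let $\ell=\lceil\eta/(4\alpha)\rceil$, and extend the schedule periodically to all integers. If $N<\ell$, group consecutive blocks into intervals with lengths in $[\ell,2\ell)$. If $N\ge\ell$, cut each block into intervals of such lengths. Keep the cut points in $[\ell,T-\ell]$ and add $0$ and $T$. Since $T\ge4\ell$ and $3\ell\alpha\le\eta$, this partitions $[0,T)$ into windows.

Let $\tau_{\mathcal P}=\tau-\tau_{\mathcal O}$. Every window except the first and last satisfies
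$$\tau_{\mathcal P}\|w\|^2\lesssim\mathcal D+\min\{\sqrt{\beta\tau_{\mathcal P}\mathcal D},\ \beta\mathcal D/\lambda^2\},\tag{16}$$
and also $\tau_{\mathcal P}\|w\|^2\lesssim\mathcal D/\rho$ under Assumption 2. There are two cases.

- If $N<\ell$, apply Lemma 3 with $R=N_{\mathcal O}/N_{\mathcal P}$ and $r=1/N_{\mathcal P}$, and divide by $1+R$. The second bound is Lemma 4.
- If $N\ge\ell$, the window has $n_1$ Orthant Steps followed by $n_2$ Prox-SG Steps, and we may assume $n_2\ge1$. The same calculation gives (16) with $\beta'=\sigma^2n_1/(n_1+n_2)^2$ in place of $\beta$. Since $\beta'\tau_{\mathcal P}\le\alpha\sigma^2\le4\nu$, we get $\tau_{\mathcal P}\|w\|^2\lesssim\mathcal D$.

(i) In the first and last windows, Lemma 1 bounds $\tau_{\mathcal P}\|w\|^2$ by a constant times the starting value of $V-F^*$. Multiply the second bound in (14) by $\tau_{\mathcal P}$ and sum over the windows. Then (15), (16), Cauchy–Schwarz and $\sum\tau_{\mathcal P}=\alpha\kappa_{\mathcal P}$ give the first claim. The claim under Assumption 2 follows in the same way.

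(ii) We use window numbering. Lemma 1 and the hypothesis give $V(x_0)-F^*\le(\|v\|^2+\|w\|^2)/\mu$. In every window except the first and last, it follows that $\mu\tau_{\mathcal P}(V(x_0)-F^*)\lesssim K\mathcal D$. By Lemma 2,
$$\mathbb EV(x_m)-F^*\le e^{-c_0\mu\tau_{\mathcal P}/K}(V(x_0)-F^*)+423\nu .$$
Omitting the contraction in a bounded number of windows costs a constant factor, since $\mu\tau\le1$. Any $j$ consecutive iterations contain at least $\rho(j-N_{\mathcal O})$ Prox-SG Steps. Hence, at the start $t$ of the last window,
$$\mathbb EV(x_t)-F^*\lesssim e^{-c_0\mu\alpha\kappa_{\mathcal P}/K}\Delta+L\alpha^2\sigma^2\Big(N_{\mathcal O}+\frac K{\mu\alpha\rho}\Big).\tag{17}$$

It remains to pass from $V$ to $F$ in the last window. Again let $h(t)=ct+\lambda|t|$. Call a coordinate *exceptional* if $x_m$ has a sign $\varsigma\ne0$ with $\varsigma y\le0$ and $\omega_\varsigma<0$. In any other coordinate, $h$ has a subgradient at $x_m$ of modulus at most $v+w$, so $h(x_m)-h(y)\le(v+w)|x_m-y|$.

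In an exceptional coordinate, $h(x_m)-h(y)\le|\omega_\varsigma|q_m+w|x_m-y|$ and $q_0\le\eta v$. Let $j$ be the last zero of $q$, or $j=0$ if there is none. Summing (6) from $j$ and completing the square,
$$|\omega_\varsigma|q_m\le\frac{\big(q_j+|\sum_{l=j}^{m-1}\alpha\zeta_l|\big)^2}{4\alpha(m-j)}\lesssim\eta v^2+\sum_l\alpha e_l^2+\max_{j<m}\frac{\alpha\big(\sum_{l=j}^{m-1}\xi_l\big)^2}{m-j}.$$
Split $m-j$ into dyadic ranges. By Doob's inequality, each range contributes $O(\alpha\sigma^2)$ to the expectation of the last term, summed over all coordinates. Smoothness and Lemmas 1 and 2 now give
$$\mathbb EF(x_m)-F^*\lesssim V(x_0)-F^*+\mathcal D+\alpha\sigma^2\log\frac1{\alpha L}.$$
Finally, $\mathcal D\lesssim V(x_0)-F^*+\alpha\sigma^2$ by Lemma 2. Combine this with (17). ∎

### Proof of Theorem 3

Each phase is a window. In a Prox-SG phase, Lemma 3 with $R=r=0$ and (14) give $\mathbb E\|\mathcal G(x_m)\|^2\lesssim\mathcal D/\eta$.

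Consider an Orthant phase and the least-norm element of $\partial F(x_m)$. Where $x_m=0$, its entry has the same modulus as that of $\mathcal G(x_m)$. Where $x_m$ has sign $\varsigma\ne0$, the coordinate kept this sign throughout the phase, so
$$x_m-x_0=-\tau(c+\lambda\varsigma)+\sum_k\alpha_k\zeta_k .$$
The entry is then at most $(|x_m-x_0|+b)/\tau+|e_m|$ in modulus. By Lemma 2 and the Lipschitz continuity of $\mathcal G$,
$$\mathbb E\operatorname{dist}(0,\partial F(x_m))^2\lesssim\|\mathcal G(x_0)\|^2+\mathcal D/\eta .$$
Here $x_0$ is the output of the preceding Prox-SG phase. Sum over the phases and apply (15). ∎

## Appendix C. Proof of Theorem 4

The notation of Appendices A and B is not used here.

**Large step sizes.** Suppose $L\alpha\sigma^2\ge8\varepsilon^2$. Take $f(x)=\frac L2(x-a)^2-\lambda x$, $x_0=a+2\varepsilon/L$ and noise $\pm\sigma$. Choose $a$ so large that the iterates stay positive over the finite horizon. Then $F(x_0)-F^*=2\varepsilon^2/L\le\Delta$ and $\mathcal G(x)=L(x-a)$. Both steps give
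$$\mathbb E\,\mathcal G(x_{k+1})^2=(1-L\alpha)^2\,\mathbb E\,\mathcal G(x_k)^2+L^2\alpha^2\sigma^2 .$$
By induction, this is always at least $4\varepsilon^2$.

From now on let $L\alpha\sigma^2<8\varepsilon^2$. Since $\beta\le\sigma^2/N$, a small $c_0$ ensures $3N\alpha L\le1$.

**The objective.** Fix smooth nondecreasing functions $\chi$ and $\Gamma$ such that:

- $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, $\chi'\le1$, and $\chi'$ has compact support;
- $\Gamma=0$ on $(-\infty,\frac14]$ and $\Gamma=1$ on $[\frac12,\infty)$.

Use $J$ groups of $d$ coordinates, where $d$ will be large. Put
$$w=8\varepsilon/\sqrt d,\quad\lambda=w/4,\quad h=\alpha w,\quad r=C_0w/L,\quad J=\lfloor\Delta/(4wrd)\rfloor,$$
$$u_0=1,\quad u_j=\frac1d\sum_{i=1}^d\chi([x]_{j,i}/r),\quad\Phi=\sum_{j=1}^J\Gamma(u_{j-1})(u_j+2),\quad f=\lambda\sum_{j,i}[x]_{j,i}-wrd\,\Phi .$$
As a function of $u\in[-2,2]^J$, $\Phi$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The $u_j$ depend on disjoint variables, and $\|\nabla u_j\|^2+\|\nabla^2u_j\|\lesssim1/(r^2d)$. Thus $\|\nabla^2f\|\lesssim w/r$, and an absolute constant $C_0\ge1$ makes $f$ $L$-smooth.

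Start every coordinate at $-2Nh$. Since $F=2\lambda\sum([x]_{j,i})_+-wrd\,\Phi$ and $0\le\Phi\le4J$, the initial gap is at most $\Delta$. Also $J\gtrsim L\Delta/\varepsilon^2$.

Suppose that $u_J\le\frac14$ and all coordinates are at least $-r$. Let $j\ge1$ be the first index with $u_j<\frac12$. Then $\Gamma(u_{j-1})=1$, and at least $d/4$ coordinates of group $j$ lie in $[-r,r]$. Each of these has partial derivative at most $\lambda-w$. The entries of $\mathcal G$ and $\nabla f$ differ by at most $\lambda$, so
$$\|\mathcal G(x)\|^2\ge\tfrac d4(w-2\lambda)^2=4\varepsilon^2.\tag{18}$$

**The dynamics.** Write an entry of the stochastic gradient as $\lambda-\omega-\xi$. Here $\omega\ge0$ is the partial derivative of $wrd\,\Phi$ and $\xi$ is the noise. Let $t=x+\alpha(\omega+\xi)$. A Prox-SG Step returns $t$ if $t<0$, and $(t-2\alpha\lambda)_+$ otherwise. An Orthant Step returns the same value if it has the sign of $x$, and $0$ otherwise.

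One group is *active*, initially the first, and only this group receives noise. As long as it has $u_j\le\frac14$, its coordinates have $\omega\le w$ and the later groups do not move.

**The noise.** A *$(\gamma,p)$-push* is the noise $\xi=\gamma(B/p-1)$, where $B$ is an independent Bernoulli$(p)$ variable. It has mean zero and variance $\gamma^2(1-p)/p$. It *fails* if $B=1$. Set
$$\theta=\frac{8dw^2}\beta,\quad p_1=\frac{16\theta dw^2}{\sigma^2},\quad p_2=\frac\theta{N_{\mathcal O}},\quad p_3=\min\Big\{1,\frac{18N_{\mathcal P}}{N_{\mathcal O}}\Big\},\quad Y=8\theta dN_{\mathcal P}p_1 .$$
The numbers $J,\theta,p_1,p_2,p_3$ and $Y/d$ do not depend on $d$. A small $c_0$ ensures $\theta\le1/16$. Then $Np_1\le2\theta^2$, $Y\le16\theta^3d$ and $p_3\le19\rho$.

A *cycle* is a Prox-SG phase followed by an Orthant phase. At the start of a cycle, each active coordinate is labeled *safe*, *exposed* or *lost*. A newly activated group is entirely safe. During the cycle, the only noise is the following.

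1. In each Prox-SG Step, every exposed coordinate with $x\ge-Nh$ receives a $(2w,p_1)$-push, until its first failure. A failure relabels it *raised*.
2. In each Orthant Step, every safe or exposed coordinate with $x\ge-Nh$ receives a $(2wN/N_{\mathcal O},p_2)$-push, until its first failure. In the next cycle it is exposed if it had a failure, and safe otherwise.
3. The raised coordinates are distributed evenly over the $N_{\mathcal O}$ Orthant Steps, and each receives one $(3w/p_1,p_3)$-push. It is lost forever if this push fails. Otherwise it is exposed in the next cycle.

If at least $d/16$ active coordinates are lost at the end of a cycle, the next group becomes active. We *abort* as soon as a cycle has more than $Y$ raised coordinates, or more than $2\theta d$ failures under rule 2. After an abort, or once all groups are used, the gradients are exact.

**Invariants.** We show by induction that, before an abort, each cycle starts with $x<-N_{\mathcal P}h$ for safe coordinates and $x\le0$ for exposed ones.

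During the Prox-SG phase, safe coordinates stay negative. Exposed coordinates that are not raised end it strictly negative, because each of their pushes lowers them by at least $h$. A newly raised coordinate lands in $[0,2h/p_1]$ and then gains at most $h$ per step. Since $N\le1/p_1$, its push under rule 3 leaves it at zero unless the push fails.

Now consider a coordinate that has no failure under rule 2. If it is pushed at every Orthant Step, it ends below $N_{\mathcal O}h-2Nh$. Otherwise it is below $-Nh$ at some step and ends below $N_{\mathcal O}h-Nh$. Either way it ends below $-N_{\mathcal P}h$. A coordinate with a failure under rule 2 stays nonpositive.

Only lost or raised coordinates of the active group can be positive, and they number at most $d/8$. So the active group keeps $u_j\le\frac14$, which closes the induction. Also, no coordinate falls below $-3Nh\ge-r$.

**Variance.** At most $2\theta d+Y\le4\theta d$ coordinates are exposed. Take $d$ so large that $Y\ge N_{\mathcal O}$. The total variances per step under the three rules are then at most
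$$4\theta d\,\frac{4w^2}{p_1}=\sigma^2,\qquad\frac{4dw^2N^2}{N_{\mathcal O}^2\,p_2}=\frac{\sigma^2}2,\qquad\frac{2Y}{N_{\mathcal O}}\cdot\frac{9w^2(1-p_3)}{p_1^2\,p_3}\le\frac{\sigma^2}2 .$$
Rule 1 never acts in the same step as rules 2 and 3, so Assumption 1 holds.

**Duration.** Consider $M=\lfloor Jd/(64Yp_3)\rfloor\ge1$ cycles, a number independent of $d$. The two counts that trigger an abort are dominated by binomial variables with means at most $Y/2$ and $\theta d$. By Chebyshev's inequality, the probability of an abort within $M$ cycles is at most $1/4$ for large $d$.

Each cycle loses at most $Yp_3$ coordinates in expectation. By Markov's inequality, the probability of losing $Jd/16$ or more coordinates within $M$ cycles is at most $1/4$.

With probability at least $1/2$, therefore, there is no abort and the groups are not exhausted. On this event (18) holds for all $k\le NM$. Finally,
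$$NM\gtrsim\frac J{\rho^2\theta p_1}\gtrsim\frac{L\Delta\sigma^2\beta^2}{\rho^2\varepsilon^8}.\qquad∎$$

**Remark.** The noise above depends on the history, as Assumption 1 permits. It can also be made a fixed function of $x_k$ and an i.i.d. sample. Draw all Bernoulli variables at every step, and number the possible outcomes $1,\dots,I$. Add a coordinate that starts at $-1$ and has loss $\lambda x$. At step $k$, give it the noise $\pm\delta\,(2I+2)^{-k}$ times the outcome's number, with a fair sign. This coordinate then encodes $k$ and the entire history. For small $\delta>0$ it stays negative, and its variance fits within the slack left by the factors $1-p$.
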